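\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Pol}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

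\title{The Exact Price of a Small Kernel Ball\\ in Robust Out-of-Distribution Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust out-of-distribution stochastic optimization (RooD-SO) hedges against an unseen distribution with a kernel ball learned from related sources. When the sources agree, the ball is small. We determine what a small ball costs. For the Gaussian kernel, a convex piecewise-linear cost, and a positive continuous density on any convex body, a ball of radius $R$ raises the expected cost by
\[
\Bigl(\frac{\pi^2}{24}\,\I+o(1)\Bigr)\Bigl(\frac{\log\log(1/R)}{\log(1/R)}\Bigr)^2 .
\]
Here $\I$ is an integral over the kinks of the cost. It is determined by the ellipses inscribed in the support and does not depend on the bandwidth. Near each kink, the worst-case distribution concentrates on equally spaced sheets. In one dimension it has $(1+o(1))\log(1/R)/\log\log(1/R)$ atoms. As a consequence, even with identical sources of $n$ observations each and no enlargement of the ball, the RooD-SO certificate exceeds the optimal cost by an explicit multiple of $(\log\log n/\log n)^2$. We also compute the average displacement of newsvendor orders. The proofs rest on a sharp asymptotic formula for multivariate moment bounds on convex bodies.
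\end{abstract}

\section{Introduction}\label{sec:intro}

A decision for a new environment must often be chosen from data collected elsewhere. One would like to solve the stochastic program
\begin{equation}\label{eq:SP}
\min_{x\in\mathcal X}\ \E_{\PP}\{f(x,\xi)\},\qquad \xi\in\Xi\subset\R^m,
\end{equation}
but has samples only from $M$ sources related to $\PP$. Li, Xu, Huang and Shang~\cite{LXHS} model the target and the sources as draws from a meta-distribution $\Psi$. Their method, RooD-SO, embeds the empirical source distributions in a reproducing kernel Hilbert space (RKHS) and fits a ball to them by support measure clustering (SMC). It then enlarges the squared radius by a parameter $\gamma$ and solves
\begin{equation}\label{eq:RooD}
z_{\rm D}:=\min_{x\in\mathcal X}\ \max\bigl\{\E_{\PP}\{f(x,\xi)\}:\ \PP\in\mathcal P(\Xi),\ d_k(\PP,\hat\QQ)^2\le \hat R^2+\gamma\bigr\}.
\end{equation}
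Here $d_k$ is the maximum mean discrepancy (MMD), the center $\hat\QQ$ is a mixture of the empirical source distributions, and $\hat R$ is the fitted radius. They prove that $z_{\rm D}$ certifies the cost in the unseen environment. Their experiments pair the Gaussian (RBF) kernel with newsvendor and conditional value-at-risk (CVaR) costs.

One attraction of a learned radius is that it shrinks when the sources agree. This case is relevant in practice: the sources in~\cite{LXHS} include similar coffee products, and funds that track the same sectors. One would hope that the price of robustness then shrinks at a comparable rate.

\begin{problem}\label{prob}
If the sources are nearly or exactly identical, how much does the learned ball add to the expected cost, and against which distribution does it protect?
\end{problem}

Three lines of work bear on this question.

\textbf{Sensitivity of divergence and Wasserstein balls:} For these sets the price of a small radius is known to first order. It is governed by the variance of the cost for Kullback--Leibler balls~\cite{Lam}, and by a norm of its gradient for Wasserstein balls~\cite{BDOW}. In both cases it is a power of the radius.

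\textbf{Kernel balls:} If the cost lies in the RKHS, an MMD ball of radius $R$ adds at most $R\|f\|_{\Hk}$~\cite{SJ}. Functions in the Gaussian RKHS are analytic, so this bound is void for newsvendor and CVaR costs. The duality theorem of~\cite{ZJDS} covers such costs but does not evaluate the worst case; see~\cite{DBB} for recent statistical guarantees for its minimizers. Approximation of nonsmooth functions from the Gaussian RKHS is known to be logarithmically slow~\cite{SZ}, and the ratio $\log/\log\log$ appears in the metric entropy of this space~\cite{Kuhn}. Inverse bounds for kernel mean embeddings are studied in~\cite{Peg}. These results suggest a slow rate, but we know of no asymptotic formula for the worst case of a nonsmooth cost.

\textbf{Moment bounds and one-sided approximation:} Worst-case costs under moment constraints go back to Scarf's newsvendor rule~\cite{Scarf} and are also used in option pricing~\cite{BP}. They are dual to one-sided polynomial approximation. On an interval this theory is classical~\cite{KS,BD}, and truncated powers have been studied specifically~\cite{MM}. On the line, their optimal band-limited majorants are known from the Beurling--Selberg theory~\cite{GV,Litt}. These arguments rely on Gaussian quadrature or on interpolation in one variable, for which there is no direct analogue on a general convex body.

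\subsection*{Open Challenge and Our Answer}

A Gaussian kernel ball of radius $R$ behaves like a set that fixes about $2\log(1/R)/\log\log(1/R)$ moments. The main difficulty in Problem~\ref{prob} is therefore to solve a multivariate moment problem of growing degree with the exact constant. We do so using the ellipses inscribed in $\Xi$. Along an ellipse, a polynomial becomes a trigonometric polynomial, so an adversary can replace continuous mass by equally spaced atoms without changing any prescribed moment. Convex duality turns the best ellipse into a map from $\Xi$ to a sphere. Spherical harmonics then supply polynomial majorants which show that no adversary does better. Our contributions are as follows.

\begin{itemize}
\item We find the exact first-order worst case of every convex piecewise-linear cost on every convex body, both for moment sets (Theorem~\ref{thm:moment}) and for Gaussian kernel balls (Theorem~\ref{thm:main}). To our knowledge, the moment formula is new for $m\ge2$ and the kernel formula is new for every $m$.
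\item We identify the local limit of the worst-case distribution near each kink, and in one dimension we count its atoms with the sharp constant (Theorem~\ref{thm:structure}).
\item We show that RooD-SO pays a logarithmic price even for identical sources, whatever the value of $\gamma$ (Theorem~\ref{thm:identical}). Kernels of finite smoothness restore a polynomial rate (Proposition~\ref{prop:matern}).
\item We evaluate the constants for both applications in~\cite{LXHS}, and show that the slow rate affects newsvendor orders as well as certificates (Proposition~\ref{prop:newsvendor}).
\end{itemize}

Several tools are borrowed. Inscribed ellipses were introduced by Sarantopoulos~\cite{Sar} to bound derivatives of polynomials, and are related to pluripotential theory in~\cite{BLMR}. The square-root map from a simplex to a sphere is standard in that literature~\cite{BLW}. The majorant in Lemma~\ref{lem:majorant} belongs to the family in~\cite{GV,Litt}. Jensen's formula has been used to count atoms of mixture estimators~\cite{PW} and of stationary points of the MMD~\cite{LKS}.

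\paragraph{Structure.} Section~\ref{sec:main} states the results on small balls, and Section~\ref{sec:rood} applies them to RooD-SO. Section~\ref{sec:cases} treats the newsvendor and portfolio problems. Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app}.

\paragraph{Notation.} We write $\mathcal P(\Xi)$ for the probability measures on $\Xi$ and $\mathcal W_1$ for the $1$-Wasserstein distance. Further, $[P]=\{1,\dots,P\}$, $t^+=\max\{t,0\}$ and $\|u\|_\Xi=\sup_\Xi|u|$. The interior and relative interior are $\inter$ and $\ri$. Surface measure on a hyperplane is $\mathrm dS$; for $m=1$ it is counting measure. The real polynomials of total degree at most $N$ form the space $\Pol_N$. The relation $A\sim B$ means $A/B\to1$, and $A\asymp B$ means that $A/B$ stays between positive constants. Limits may be taken along any sequence of radii or degrees.

\section{Main results}\label{sec:main}

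In this section the decision is fixed and dropped from the notation.

\begin{assumption}\label{ass:density}
The set $\Xi\subset\R^m$ is compact and convex with nonempty interior. The reference distribution $\QQ$ has a density $q$ that is continuous and strictly positive on $\Xi$.
\end{assumption}

\begin{assumption}\label{ass:cost}
The cost is $f=\max_{p\in[P]}f_p$, where $P\ge2$ and $f_p(\xi)=a_p^\top\xi+b_p$. Each piece is the unique maximizer at some point of $\Xi$.
\end{assumption}

A convex piecewise-linear function that is not affine on $\Xi$ takes this form once redundant pieces are removed. Both assumptions are in force throughout.

\subsection{Kinks and inscribed ellipses}

Let $C_p=\{\xi\in\R^m:f(\xi)=f_p(\xi)\}$. A \emph{kink} is a set $F=C_p\cap C_{p'}\cap\Xi$, with $p<p'$, of dimension $m-1$. We put $t_F=f_p-f_{p'}$ and $a_F=a_p-a_{p'}$, so $a_F$ is the jump of the gradient across $F$. Let $O_F$ be the open set of points of $\inter\Xi$ at which no third piece is maximal. On this set, $f=f_{p'}+t_F^+$.

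\begin{definition}[Ellipse norm and kink integral]\label{def:norm}
For $\xi\in\Xi$ and $a\in\R^m$, let
\begin{equation}\label{eq:norm}
\|a\|_\xi:=\max_{y,c\in\R^m}\bigl\{a^\top y:\ \xi+y\sin\theta+c\,(1-\cos\theta)\in\Xi\ \text{ for all }\theta\bigr\}.
\end{equation}
The kink integral of $f$ is
\begin{equation}\label{eq:I}
\I(f):=\sum_{F}\int_F q(\xi)\,\frac{\|a_F\|_\xi^2}{\|a_F\|_2}\dd S(\xi).
\end{equation}
\end{definition}

Thus $\|a\|_\xi$ is the largest rate at which $a^\top\xi$ can change as a harmonic motion of unit frequency passes through $\xi$ without ever leaving $\Xi$. For a polytope, \eqref{eq:norm} is a second-order cone program.

\begin{example}\label{ex:box}
On an interval $[l,u]$, the best motion sweeps the whole interval and has speed $\sqrt{(\xi-l)(u-\xi)}$ at $\xi$. On a box $\prod_i[l_i,u_i]$ the coordinates decouple, so
\[
\|a\|_\xi=\sum_{i=1}^m|a_i|\sqrt{(\xi_i-l_i)(u_i-\xi_i)}.
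\]
\end{example}

\subsection{Moment sets of high degree}

We measure agreement of moments by
\[
\rho_N(\PP,\PP'):=\sup\bigl\{|\E_\PP r-\E_{\PP'}r|:\ r\in\Pol_N,\ \|r\|_\Xi\le1\bigr\}.
\]

\begin{theorem}[Sharp moment bound]\label{thm:moment}
As $N\to\infty$,
\[
\max\bigl\{\E_\PP f:\ \PP\in\mathcal P(\Xi),\ \rho_N(\PP,\QQ)=0\bigr\}-\E_\QQ f\ \sim\ \frac{\pi^2\,\I(f)}{6N^2}.
\]
More precisely, the following statements hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\PP_N\in\mathcal P(\Xi)$ and $\rho_N(\PP_N,\QQ)=o(N^{-2})$, then
\[
\limsup_{N\to\infty} N^2(\E_{\PP_N}f-\E_\QQ f)\le\tfrac{\pi^2}{6}\I(f).
\]
\item Let $f^{(N)}$ be maxima of $P$ affine functions whose coefficients converge to those of $f_1,\dots,f_P$. There are $\PP_N\in\mathcal P(\Xi)$ with $\rho_N(\PP_N,\QQ)=0$ and
\[
\liminf_{N\to\infty} N^2(\E_{\PP_N}f^{(N)}-\E_\QQ f^{(N)})\ge\tfrac{\pi^2}{6}\I(f).
\]
\end{enumerate}
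\end{theorem}

Part (b) allows the cost to move because the robust decision will depend on the radius.

\subsection{The price of a Gaussian kernel ball}

Except in Section~\ref{sec:matern}, the kernel is $k(\xi,\zeta)=\exp\{-\|\xi-\zeta\|_2^2/(2\sigma^2)\}$ with a fixed bandwidth $\sigma>0$. Write $\mu_\PP=\E_\PP\,k(\xi,\cdot)$, so that $d_k(\PP,\PP')=\|\mu_\PP-\mu_{\PP'}\|_{\Hk}$. For small $R>0$, define
\[
\kappa_R:=\frac{\log(1/R)}{\log\log(1/R)}.
\]

\begin{proposition}[Effective number of moments]\label{prop:transfer}
There are integers $N_-(R)\sim2\kappa_R$ and $N_+(R)\sim2\kappa_R$ such that, for small $R$ and all $\PP,\PP'\in\mathcal P(\Xi)$,
\[
\rho_{N_+}(\PP,\PP')=0\quad\Longrightarrow\quad d_k(\PP,\PP')\le R\quad\Longrightarrow\quad\rho_{N_-}(\PP,\PP')\le2e^{-N_-}.
\]
\end{proposition}

The center of a learned ball is a discrete distribution, so we allow it to differ from $\QQ$. Let
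\[
\U_R:=\{\PP\in\mathcal P(\Xi):d_k(\PP,\QQ_R)\le R\},\qquad \Pi_R(f):=\max_{\PP\in\U_R}\E_\PP f-\E_\QQ f.
\]
The maximum is attained because $\U_R$ is weakly compact. We call $\Pi_R(f)$ the \emph{premium}.

\begin{assumption}\label{ass:center}
The centers $\QQ_R\in\mathcal P(\Xi)$ satisfy $\mathcal W_1(\QQ_R,\QQ)=o(\kappa_R^{-2m-4})$ as $R\downarrow0$.
\end{assumption}

This asks only for polylogarithmic accuracy in $1/R$. It does not require that $\QQ\in\U_R$.

\begin{theorem}[Exact premium]\label{thm:main}
Under Assumption~\ref{ass:center},
\begin{equation}\label{eq:main}
\lim_{R\downarrow0}\ \kappa_R^2\,\Pi_R(f)=\frac{\pi^2}{24}\,\I(f).
\end{equation}
Moreover, $\liminf_{R\downarrow0}\kappa_R^2\,\Pi_R(f^{(R)})\ge\frac{\pi^2}{24}\I(f)$ whenever $f^{(R)}\to f$ as in Theorem~\ref{thm:moment}(b).
\end{theorem}

The limit does not involve $\sigma$. It depends on the density only through its values on the kinks, but the shape of the whole support enters through the ellipse norm. The decay is extremely slow: $\kappa_R$ is still below $6$ at $R=10^{-6}$.

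\begin{remark}
Adding a smooth function to $f$ does not change the limit, by \eqref{eq:resolved} and \eqref{eq:ball-moments} below. In particular, the quadratic tracking cost of~\cite{LXHS} has premium $o(\kappa_R^{-2})$.
\end{remark}

\subsection{Worst-case distributions}

We now turn to the second half of Problem~\ref{prob}.

\begin{theorem}[Structure of the worst case]\label{thm:structure}
Under Assumption~\ref{ass:center}, let $\PP_R$ maximize $\E_\PP f$ over $\U_R$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{Equally spaced sheets:} Let $F$ be a kink and $h(\xi)=\pi\|a_F\|_\xi$. For every continuous function $\varphi$ with compact support in $O_F\times\R$,
\[
\lim_{R\downarrow0}\ \kappa_R\,\E_{\PP_R}\bigl\{\varphi\bigl(\xi,\kappa_Rt_F(\xi)\bigr)\bigr\}
=\int_F\frac{q(\xi)h(\xi)}{\|a_F\|_2}\sum_{j\in\mathbb Z}\varphi\bigl(\xi,(j+\tfrac12)h(\xi)\bigr)\dd S(\xi).
\]
\item \textbf{Number of atoms:} If $m=1$, then $\PP_R$ is finitely supported for small $R$, and $|\supp\PP_R|\sim\kappa_R$.
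\end{enumerate}
\end{theorem}

For an inventory problem, part (a) says that the adversary makes demand near the order quantity occur in lots of equal size, with the order halfway between two possible demands. Theorem~\ref{thm:main} is the error of the resulting midpoint rule, which explains the factor $1/24$.

\section{Implications for RooD-SO}\label{sec:rood}

\subsection{The certificate under identical sources}

We now restore the decision variable.

\begin{assumption}\label{ass:decision}
The set $\mathcal X$ is compact, and $f(x,\xi)=\max_{p\in[P]}\{a_p(x)^\top\xi+b_p(x)\}$ with continuous coefficients. Under $\QQ$, problem~\eqref{eq:SP} has value $z^*$ and a unique solution $x^*$. The pieces of $f(x^*,\cdot)$ satisfy Assumption~\ref{ass:cost}.
\end{assumption}

Put $\I^*=\I(f(x^*,\cdot))$ and $z_R=\min_{x\in\mathcal X}\max_{\PP\in\U_R}\E_\PP\{f(x,\xi)\}$.

\begin{proposition}[Optimal value]\label{prop:value}
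Under Assumptions~\ref{ass:center} and~\ref{ass:decision}, $z_R-z^*\sim\pi^2\I^*/(24\kappa_R^2)$.
\end{proposition}

To apply this to \eqref{eq:RooD}, we need three properties of the SMC ball with parameter $\nu\in(0,1)$, all from~\cite[Section~2.2]{LXHS}. Its center is a convex combination of the $M$ empirical embeddings. Its radius $\hat R$ is the distance from the center to one of them. At most $\nu M$ of them lie outside it.

\begin{theorem}[Identical sources]\label{thm:identical}
Let Assumption~\ref{ass:decision} hold, and fix $M\ge2$ and $\nu\in(0,1-1/M)$. Suppose that $\Psi=\delta_\QQ$ and that each source supplies $n$ independent observations. Let $\gamma=\gamma_n\ge0$ tend to zero, and put $R_n=(1/n+\gamma_n)^{1/2}$. Then
\[
\kappa_{R_n}^2\,(z_{\rm D}-z^*)\ \longrightarrow\ \frac{\pi^2}{24}\,\I^*\qquad\text{in probability.}
\]
In particular, if $\gamma_n=O(1/n)$, which includes $\gamma_n=0$, then
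\begin{equation}\label{eq:identical}
z_{\rm D}-z^*=\Bigl(\frac{\pi^2}{6}\,\I^*+o_{\PP}(1)\Bigr)\Bigl(\frac{\log\log n}{\log n}\Bigr)^2.
\end{equation}
\end{theorem}

Since $z_{\rm D}$ is nondecreasing in $\gamma$, no choice of $\gamma$ improves on \eqref{eq:identical}, even a data-dependent one. The sampling noise between the sources already produces a radius of order $n^{-1/2}$, and this suffices for a logarithmic premium. For comparison, a sample average over the pooled data estimates the expected cost with error of order $(Mn)^{-1/2}$.

\subsection{Kernels of finite smoothness}\label{sec:matern}

The framework of~\cite{LXHS} also admits the Laplace and Mat\'ern kernels. Their RKHS on $\R^m$ is a Sobolev space $H^s$ with an equivalent norm~\cite{Wend}. The order $s$ is the Mat\'ern smoothness plus $m/2$, and $s=(m+1)/2$ for the Laplace kernel.

\begin{proposition}[Polynomial premium]\label{prop:matern}
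For such a kernel with $s>3/2$, and for $\QQ_R=\QQ$, we have $\Pi_R(f)\asymp R^{4/(2s+1)}$ as $R\downarrow0$.
\end{proposition}

In the setting of \eqref{eq:identical}, the learned ball lies within $O_\PP(n^{-1/2})$ of $\QQ$. With these kernels the certificate therefore exceeds $z^*$ by at most $O_\PP(n^{-2/(2s+1)})$. For the Laplace kernel in dimension three, the rate is $n^{-2/5}$.

\section{Case studies}\label{sec:cases}

We return to the Gaussian kernel and take $\Xi=\prod_i[l_i,u_i]$.

\subsection{Newsvendor problem}

Let item $i$ have price $p_i$, ordering cost $c_i$, holding cost $h_i$ and backorder cost $b_i$. Put $w_i=p_i+h_i+b_i>0$, and let $\beta_i=(p_i+b_i-c_i)/w_i\in(0,1)$ be its critical ratio. The multi-item cost in~\cite{LXHS} can be written as
\begin{equation}\label{eq:nv}
f(x,\xi)=\sum_{i=1}^m\bigl[w_i(x_i-\xi_i)^++b_i\xi_i-w_i\beta_ix_i\bigr].
\end{equation}
We take $\mathcal X=\Xi$. Let $q_i$ be the $i$th marginal density of $\QQ$. The optimal order $x_i^*(\beta_i)$ is its $\beta_i$-quantile. Define
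\[
\Gamma_i(\beta_i):=q_i(x_i^*)\,(x_i^*-l_i)\,(u_i-x_i^*).
\]

\begin{proposition}[Newsvendor premium and orders]\label{prop:newsvendor}
Under Assumption~\ref{ass:center}, the following statements hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $z_R-z^*\sim\dfrac{\pi^2}{24\kappa_R^2}\displaystyle\sum_{i=1}^mw_i\Gamma_i(\beta_i)$.
\item Vary $c_i$ alone, so that $\beta_i$ ranges over $[\beta',\beta'']\subset(0,1)$. Let $x_{R,i}(\beta_i)$ be the $i$th coordinate of any robust optimal order. Then
\[
\lim_{R\downarrow0}\ \kappa_R^2\int_{\beta'}^{\beta''}\bigl(x_{R,i}(\beta_i)-x_i^*(\beta_i)\bigr)\dd\beta_i=-\frac{\pi^2}{24}\bigl(\Gamma_i(\beta'')-\Gamma_i(\beta')\bigr).
\]
If this limit is nonzero, the excess cost of item $i$ under $\QQ$, averaged over $[\beta',\beta'']$, is at least a positive multiple of $\kappa_R^{-4}$ for small $R$.
\end{enumerate}
\end{proposition}

For uniform demand on $[0,1]$, the displacement in this averaged sense is $\pi^2(2\beta_i-1)/(24\kappa_R^2)$, so the kernel ball pushes orders away from the median. By contrast, the Wasserstein model tested in~\cite{LXHS} reproduces the sample-average order.

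\subsection{Portfolio optimization}

The mean--CVaR cost in~\cite{LXHS} is $f=-x^\top\xi+\delta_1\tau+(\delta_1/\delta_2)(-x^\top\xi-\tau)^+$, with $x$ in the unit simplex. Suppose that $\tau$ is interior to the range of the loss $-x^\top\xi$, and let $q_x$ be the density of this loss. There is a single kink, and Example~\ref{ex:box} gives
\[
\I(f)=\frac{\delta_1}{\delta_2}\,q_x(\tau)\ \E_\QQ\Bigl\{\Bigl(\sum_{i=1}^mx_i\sqrt{(\xi_i-l_i)(u_i-\xi_i)}\Bigr)^2\ \Big|\ -x^\top\xi=\tau\Bigr\}.
\]
By the Cauchy--Schwarz inequality, the squared sum is at most $x^\top(\xi-l)\cdot x^\top(u-\xi)$. This product is what one obtains by placing the kernel ball on the scalar loss. If two or more assets are held, the inequality is strict almost everywhere on the kink. The multivariate constant therefore differs from the one-dimensional one even for a cost that depends on a single linear form.

\section{Concluding remarks}\label{sec:conclusion}

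The price of a small Gaussian kernel ball is concentrated on the kinks of the cost, where the adversary replaces a density by equally spaced sheets. Inscribed ellipses determine the spacing and hence the exact constant. For RooD-SO, learning a small radius does not by itself produce a tight certificate; the smoothness of the kernel sets the rate.

Our formulas are first-order limits at a fixed bandwidth, and we do not bound their relative error at a given radius. The displacement of orders is established only after averaging over the critical ratio. It would be useful to have pointwise results, and to treat bandwidths that shrink with $R$ and nonconvex supports.

\begin{thebibliography}{99}\small
\bibitem{BDOW} D.~Bartl, S.~Drapeau, J.~Ob{\l}\'oj, and J.~Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. \emph{Proc. R. Soc. A}, 477, 2021.
\bibitem{BP} D.~Bertsimas and I.~Popescu. On the relation between option and stock prices: a convex optimization approach. \emph{Oper. Res.}, 50, 2002.
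\bibitem{BD} R.~Bojanic and R.~DeVore. On polynomials of best one sided approximation. \emph{Enseign. Math.}, 12, 1966.
\bibitem{BLW} L.~Bos, N.~Levenberg, and S.~Waldron. Pseudometrics, distances and multivariate polynomial inequalities. \emph{J. Approx. Theory}, 153, 2008.
\bibitem{BLMR} D.~Burns, N.~Levenberg, S.~Ma'u, and Sz.~R\'ev\'esz. Monge--Amp\`ere measures for convex bodies and Bernstein--Markov type inequalities. \emph{Trans. Amer. Math. Soc.}, 362, 2010.
\bibitem{DBB} C.~Dellaporta, A.~Barp, and F.-X.~Briol. MMD-DRO bridges distributional and contamination robustness. arXiv:2612.06064, 2026.
\bibitem{GV} S.~W. Graham and J.~D. Vaaler. A class of extremal functions for the Fourier transform. \emph{Trans. Amer. Math. Soc.}, 265, 1981.
\bibitem{KS} S.~Karlin and W.~J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{Kuhn} T.~K\"uhn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. \emph{J. Complexity}, 27, 2011.
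\bibitem{Lam} H.~Lam. Robust sensitivity analysis for stochastic systems. \emph{Math. Oper. Res.}, 41, 2016.
\bibitem{LXHS} X.~Li, H.~Xu, X.~Huang, and C.~Shang. Robust out-of-distribution stochastic optimization. arXiv:2604.20147, 2026.
\bibitem{Litt} F.~Littmann. Entire majorants via Euler--Maclaurin summation. \emph{Trans. Amer. Math. Soc.}, 358, 2006.
\bibitem{LKS} T.~J. Logarajah, J.~Knoblauch, and L.~Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.
\bibitem{MM} V.~P. Motornyi and O.~V. Motornaya. One-sided approximation of truncated powers by algebraic polynomials in the mean. \emph{Proc. Steklov Inst. Math.}, 248, 2005.
\bibitem{Peg} M.~Pegoraro. Kernel mean embeddings: universal Fourier families with sharp inverse bounds. arXiv:2612.02715, 2026.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.
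\bibitem{Sar} Y.~Sarantopoulos. Bounds on the derivatives of polynomials on Banach spaces. \emph{Math. Proc. Cambridge Philos. Soc.}, 110, 1991.
\bibitem{Scarf} H.~Scarf. A min-max solution of an inventory problem. In \emph{Studies in the Mathematical Theory of Inventory and Production}. Stanford University Press, 1958.
\bibitem{SZ} S.~Smale and D.-X.~Zhou. Estimating the approximation error in learning theory. \emph{Anal. Appl.}, 1, 2003.
\bibitem{SJ} M.~Staib and S.~Jegelka. Distributionally robust optimization and generalization in kernel methods. In \emph{NeurIPS}, 2019.
\bibitem{SHS} I.~Steinwart, D.~Hush, and C.~Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem{Wend} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\bibitem{Wil} D.~R. Wilhelmsen. A Markov inequality in several dimensions. \emph{J. Approx. Theory}, 11, 1974.
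\bibitem{ZJDS} J.-J.~Zhu, W.~Jitkrittum, M.~Diehl, and B.~Sch\"olkopf. Kernel distributionally robust optimization. In \emph{AISTATS}, 2021.
\end{thebibliography}

\begin{appendices}
\section{Proofs}\label{app}

\subsection{Additional notation}

The letters $C$ and $c_0$ denote positive constants that do not depend on $N$ or $R$ and may change from line to line. The Fourier transform is $\hat v(\omega)=\int v(\xi)e^{-\ii\omega^\top\xi}\dd\xi$. The \emph{spectrum} of $v$ is the support of $\hat v$ as a tempered distribution.

In every dimension there is an even, strictly positive Schwartz function $\psi$ with spectrum in any prescribed ball about the origin. To obtain one, convolve a Gaussian with $\phi^2$, where $\hat\phi$ is a real even bump function of small support.

A sequence of functions $(u_N)$ is \emph{resolved} if $\|u_N\|_\Xi$ is bounded and $\inf_{r\in\Pol_N}\|u_N-r\|_\Xi=O(N^{-A})$ for every $A$. Finite sums of resolved sequences are resolved. By Jackson's theorem, so is a fixed smooth function on $\R^m$. Directly from the definitions,
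\begin{equation}\label{eq:resolved}
(u_N)\text{ resolved and }\rho_N(\PP_N,\QQ)=o(N^{-2})\quad\Longrightarrow\quad \E_{\PP_N}u_N-\E_\QQ u_N=o(N^{-2}).
\end{equation}

\subsection{Supporting lemmas}

\begin{lemma}[Elementary facts]\label{lem:facts}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every kink satisfies $\ri F=O_F\cap\{t_F=0\}$.
\item For $a\ne0$, the function $\xi\mapsto\|a\|_\xi$ is bounded on $\Xi$, and positive and continuous on $\inter\Xi$.
\item We have $\rho_N\le CN^2\mathcal W_1$. Every $r\in\Pol_N$ satisfies $|r|\ge\frac12\|r\|_\Xi$ on a subset of $\Xi$ of volume at least $c_0N^{-2m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The right side is a relatively open subset of the hyperplane and lies in $F$. Conversely, let $\xi\in\ri F$. Take points of $\Xi$ at which $f_p$ and $f_{p'}$ are uniquely maximal. They lie strictly on opposite sides of the hyperplane. The two pyramids with these apexes and base $F$ form a neighborhood of $\xi$ inside $\Xi\cap(C_p\cup C_{p'})$. Suppose that a third piece is maximal at $\xi$. It is then uniquely maximal on the open segment from $\xi$ to any point where it is uniquely maximal, which is impossible near $\xi$. Hence $\xi\in O_F$.

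(b) The feasible triples $(\xi,y,c)$ in \eqref{eq:norm} form a compact convex set. So $\|a\|_\xi$ is bounded and concave in $\xi$, and therefore continuous in the interior. At an interior point, $c=0$ and every small $y$ are feasible, which gives positivity.

(c) Markov's inequality for convex bodies~\cite{Wil} states that $\sup_\Xi\|\nabla r\|_2\le CN^2\|r\|_\Xi$ for $r\in\Pol_N$. This gives the first claim. For the second, shrink $\Xi$ by a factor $c_0N^{-2}$ toward a maximizer of $|r|$.
\end{proof}

The next function is of Beurling--Selberg type~\cite{GV,Litt}. We include the short verification.

\begin{lemma}[Band-limited majorant]\label{lem:majorant}
There is a continuous function $D\ge0$ on $\R$ such that $t^++D(t)$ has spectrum in $[-2\pi,2\pi]$. Its zero set is $\mathbb Z+\frac12$, it satisfies $D(t)=O(t^{-2})$ at infinity, and $\int D=1/24$.
\end{lemma}

\begin{proof}
Let $H(t)=\pi^{-2}\cos^2(\pi t)\sum_{j\ge0}(t-j-\frac12)^{-2}$. This is a sum of translates of $(\sin\pi t/\pi t)^2$, and $H(t)+H(-t)=1$. Thus $0\le H\le1$ and $H$ has spectrum in $[-2\pi,2\pi]$. The same holds for the spectrum of $tH(t)+\pi^{-2}\cos^2(\pi t)$. Subtracting $t^+$ from this function leaves
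\[
D(t)=\frac{\cos^2(\pi t)}{\pi^2}\Bigl(1-|t|\sum_{j\ge0}\bigl(|t|+j+\tfrac12\bigr)^{-2}\Bigr).
\]
For $t\neq0$, the sum is the midpoint rule for $\int_{|t|}^\infty s^{-2}\dd s=1/|t|$. By strict convexity it underestimates the integral, and the error is $O(|t|^{-3})$. This gives the sign, the zeros and the decay of $D$.

Since $(t^+)''=\delta_0$, we have $\hat D(\omega)=\omega^{-2}$ for $|\omega|>2\pi$, and by continuity also for $|\omega|=2\pi$. Poisson summation gives
\[
0=\sum_{j\in\mathbb Z}D(j+\tfrac12)=\hat D(0)+2\sum_{j\ge1}\frac{(-1)^j}{(2\pi j)^2}=\hat D(0)-\frac1{24}.\qedhere
\]
\end{proof}

The next two lemmas show that, near $\xi_0$, polynomials of degree $N$ can reproduce every wave $e^{\ii\omega a^\top\xi}$ with $|\omega|$ slightly below $N/\|a\|_{\xi_0}$.

\begin{lemma}[Dual form of the ellipse norm]\label{lem:dual}
Let $0\in\inter\Xi$ and $V>\|a\|_0$, where $\|a\|_0$ is the ellipse norm at the origin. There are weights $\lambda_j>0$ summing to one and vectors $u_j\in\R^m$, $j\in[J]$, such that
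\[
1+u_j^\top\xi\ge0\ \text{ on }\Xi,\qquad\sum_j\lambda_ju_j=0,\qquad G:=\sum_j\lambda_ju_ju_j^\top\succ0,\qquad a^\top G^{-1}a<V^2.
\]
\end{lemma}

\begin{proof}
Let $U=\{u:1+u^\top\xi\ge0\text{ on }\Xi\}$. This is a compact neighborhood of $0$, and $\Xi$ is the intersection of the corresponding halfspaces. Let $\mathcal C$ be the convex hull of $\{(u,uu^\top):u\in U\}$, and let $\mathcal G=\{G:(0,G)\in\mathcal C\}$. Both sets are compact and convex, and $\mathcal G$ contains a positive definite matrix $G_1$.

The minimum over $\theta$ of $1+u^\top(y\sin\theta+c(1-\cos\theta))$ equals $1+u^\top c-\sqrt{(u^\top y)^2+(u^\top c)^2}$. So $(y,c)$ is feasible in \eqref{eq:norm} exactly when $(u^\top y)^2-2u^\top c\le1$ for all $u\in U$. By the minimax theorem,
\[
\inf_c\ \max_{(\bar u,G)\in\mathcal C}\bigl(y^\top Gy-2\bar u^\top c\bigr)=\max_{G\in\mathcal G}\,y^\top Gy.
\]
If the right side is below one, $y$ is therefore feasible for some $c$. By homogeneity,
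\[
a^\top y\le\|a\|_0\Bigl(\max_{G\in\mathcal G}y^\top Gy\Bigr)^{1/2}\quad\text{for all }y,
\]
and so $\sup_y\min_{G\in\mathcal G}(2a^\top y-y^\top Gy)\le\|a\|_0^2$. A second use of the minimax theorem gives $G_0\in\mathcal G$ with $\sup_y(2a^\top y-y^\top G_0y)\le\|a\|_0^2$.

Take $G=(1-\eta)G_0+\eta G_1$ with $\eta>0$ small. Then $G\succ0$ and $a^\top G^{-1}a\le\|a\|_0^2/(1-\eta)<V^2$. Finally, write $(0,G)$ as a finite convex combination of points $(u_j,u_ju_j^\top)$.
\end{proof}

\begin{lemma}[Local bandwidth of polynomials]\label{lem:bandwidth}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\xi_0\in\inter\Xi$, $a\ne0$ and $V>\|a\|_{\xi_0}$. There is an open neighborhood $O$ of $\xi_0$ with the following property. Let $\chi\in C_c^\infty(O)$, and let $v_N:\R\to\R$ be continuous, with $|v_N(t)|\le C(1+|t|)$ and spectrum in $[-N/V,N/V]$. Then $\chi(\xi)v_N(a^\top\xi)$ is resolved.
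\item There is $\eta>0$, depending only on $\Xi$, with the following property. Let $\chi\in C^\infty(\R^m)$, and let $v_N:\R^m\to\R$ be continuous, with $|v_N(\xi)|\le C(1+\|\xi\|_2)$ and spectrum in $\{\|\omega\|_2\le\eta N\}$. Then $\chi v_N$ is resolved.
\end{enumerate}
In both parts, the error bounds depend on $v_N$ only through $C$.
\end{lemma}

\begin{proof}
(a) Translate so that $\xi_0=0$, and apply Lemma~\ref{lem:dual}. Put $\ell_j(\xi)=\lambda_j(1+u_j^\top\xi)$ and $t_j=a^\top G^{-1}u_j$. The $\ell_j$ are nonnegative on $\Xi$ and sum to one. Moreover,
\[
G^{-1}\sum_ju_j\ell_j(\xi)=\xi,\qquad\sum_jt_j^2\ell_j(0)=a^\top G^{-1}a.
\]
Choose $(a^\top G^{-1}a)^{1/2}<V_1<V_2<V_3<V$, and let $O=\{\xi\in\R^m:\sum_jt_j^2\ell_j(\xi)<V_1^2\}$.

\emph{Lifting to a sphere.} On the unit sphere of $\R^J$, where $J\ge2$, define
\[
X(s)=G^{-1}\sum_ju_js_j^2,\qquad\Phi(s)=a^\top X(s)=\sum_jt_js_j^2,\qquad W(s)=\sum_jt_j^2s_j^2.
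\]
The spherical gradient satisfies $|\nabla\Phi|^2\le4W$. Let $b(s)=\chi(X(s))\,\vartheta(W(s))$, where $\vartheta$ is smooth, equals $1$ up to $V_1^2$, and vanishes from $V_2^2$ on. The function $be^{\ii\omega\Phi}$ is smooth and even in each coordinate. For $\xi\in\Xi$, its value at $s=(\sqrt{\ell_j(\xi)})_j$ is $\chi(\xi)e^{\ii\omega a^\top\xi}$.

\emph{High harmonics are negligible.} Let $|\omega|\le N/V_3$. Let $Y$ be a spherical harmonic of degree $d>2N$, so that $\Delta Y=-\Lambda^2Y$ with $\Lambda\ge d$. Put $\varpi=\omega/\Lambda$. Then $|\varpi|\le1/(2V_3)$, and
\[
w:=1-\varpi^2|\nabla\Phi|^2\ge1-V_2^2/V_3^2>0\qquad\text{on }\supp b.
\]
For smooth $v$,
\[
(\Delta+\Lambda^2)(ve^{\ii\omega\Phi})=\Lambda^2e^{\ii\omega\Phi}\bigl(wv+\Lambda^{-1}Tv\bigr),\qquad Tv:=2\ii\varpi\nabla\Phi\cdot\nabla v+\ii\varpi v\Delta\Phi+\Lambda^{-1}\Delta v.
\]
The left side integrates to zero against $Y$. Taking $v=b/w$ yields
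\[
\int be^{\ii\omega\Phi}\,Y=-\Lambda^{-1}\int T(b/w)\,e^{\ii\omega\Phi}\,Y.
\]
The map $b\mapsto T(b/w)$ does not enlarge supports. On $\supp b$, its coefficients and each of their derivatives are bounded uniformly in $\omega$ and $\Lambda$. Iterating $A$ times bounds the integral by $C_Ad^{-A}\|Y\|_{L^2}$. Thus the degree-$d$ component of $be^{\ii\omega\Phi}$ has $L^2$ norm at most $C_Ad^{-A}$. Its supremum norm is at most $Cd^J$ times its $L^2$ norm.

Consequently, the components of degree at most $2N$ approximate $be^{\ii\omega\Phi}$ uniformly within $O(N^{-A})$, for every $A$. Their sum is a polynomial in $s$ of degree at most $2N$. After averaging over sign changes, it is a polynomial of degree at most $N$ in $s_1^2,\dots,s_J^2$. Substitute $s_j^2=\ell_j(\xi)$. We obtain a complex polynomial of degree at most $N$ that is within $O(N^{-A})$ of $\chi(\xi)e^{\ii\omega a^\top\xi}$ on $\Xi$. The bound is uniform in $|\omega|\le N/V_3$, and the polynomial is continuous in $\omega$.

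\emph{Superposition.} The functions $\psi v_N$ are bounded in $L^1(\R)$. For large $N$, their spectrum lies in $[-N/V_3,N/V_3]$. Fourier inversion gives
\[
\chi(\xi)v_N(a^\top\xi)=\frac1{2\pi}\int_{-N/V_3}^{N/V_3}\widehat{\psi v_N}(\omega)\,\frac{\chi(\xi)}{\psi(a^\top\xi)}\,e^{\ii\omega a^\top\xi}\dd\omega.
\]
Apply the previous step to the cutoff $\chi(\xi)/\psi(a^\top\xi)$, integrate, and take real parts. The integration costs only a factor $O(N)$.

(b) Let $\eta=1/(8e\max_\Xi\|\xi\|_2)$. For $\|\omega\|_2\le2\eta N$, the Taylor polynomial of $e^{\ii\omega^\top\xi}$ of degree $\lfloor N/2\rfloor$ has error at most $2^{-N/2}$ on $\Xi$. Superposition as above shows that $\psi v_N$ is within $O(N^m2^{-N/2})$ of $\Pol_{\lfloor N/2\rfloor}$. Multiply by a Jackson approximation of $\chi/\psi$ of the same degree.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moment}}\label{app:moment}

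It suffices to prove (a) and (b). Fix a small $\epsilon>0$. Choose a compact set $B\subset\bigcup_F\ri F$ that misses less than $\epsilon$ of the total area of the kinks. Constants that multiply $\epsilon$ below are independent of $\epsilon$ and $B$.

\paragraph{Part (a).} By Lemma~\ref{lem:facts} and compactness, we can cover $B$ by finitely many open sets $O_i\subset O_{F_i}$, $i\ge1$, on which Lemma~\ref{lem:bandwidth}(a) applies with the vector $a_{F_i}$ and a constant $V_i$ satisfying
\begin{equation}\label{eq:Vi}
\|a_{F_i}\|_\xi\le V_i\le(1+\epsilon)\|a_{F_i}\|_\xi\qquad(\xi\in O_i).
\end{equation}
Take smooth $\chi_i\ge0$ with $\chi_0+\sum_{i\ge1}\chi_i=1$ on $\R^m$, where $\chi_i\in C_c^\infty(O_i)$ for $i\ge1$ and $\chi_0=0$ on $B$. Let $Z$ be a random vector with an even Schwartz density whose spectrum lies in the ball of radius $\eta$ from Lemma~\ref{lem:bandwidth}(b). Put $\bar f_N(\xi)=\E f(\xi+Z/N)$ and $h_i=2\pi V_i/N$. Define
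\begin{equation}\label{eq:uN}
u_N=f+\chi_0\,(\bar f_N-f)+\sum_{i\ge1}\chi_i\,h_iD(t_{F_i}/h_i).
\end{equation}
Every term added to $f$ is nonnegative, by Jensen's inequality and Lemma~\ref{lem:majorant}.

The sequence $(u_N)$ is resolved. Indeed, it is the sum of $\chi_0\bar f_N$ and the terms $\chi_i\,[f+h_iD(t_{F_i}/h_i)]$. The first is resolved by Lemma~\ref{lem:bandwidth}(b). On $O_i$, the bracket is an affine function plus $t^++h_iD(t/h_i)$ evaluated at $t=t_{F_i}$. This function of $t$ has spectrum in $[-N/V_i,N/V_i]$, so Lemma~\ref{lem:bandwidth}(a) applies. Hence \eqref{eq:resolved} gives
\begin{equation}\label{eq:gap}
\E_{\PP_N}f-\E_\QQ f=\E_\QQ(u_N-f)-\E_{\PP_N}(u_N-f)+o(N^{-2}).
\end{equation}

We now estimate $\E_\QQ(u_N-f)$. Rescaling the coordinate normal to $F_i$ and using $\int D=1/24$, we find
\[
N^2\,\E_\QQ\bigl\{\chi_ih_iD(t_{F_i}/h_i)\bigr\}\ \longrightarrow\ \frac{\pi^2V_i^2}{6\|a_{F_i}\|_2}\int_{F_i}\chi_i\,q\dd S.
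\]
For the remaining term, let $\Sigma=\bigcup_{p<p'}(C_p\cap C_{p'})$. If $\xi\in C_p$, then $f-f_p$ is Lipschitz and vanishes within distance $\dist(\xi,\Sigma)$ of $\xi$. Since $\E Z=0$,
\[
\bar f_N(\xi)-f(\xi)\le\frac CN\,\E\bigl(\|Z\|_2-N\dist(\xi,\Sigma)\bigr)^+\le\frac CN\sum_{p<p'}\bigl(1+N\dist(\xi,C_p\cap C_{p'})\bigr)^{-2},
\]
where empty intersections are omitted. Each $C_p\cap C_{p'}$ is a closed subset of a hyperplane. Rescaling its normal coordinate and using dominated convergence gives
\[
\limsup N^2\,\E_\QQ\{\chi_0(\bar f_N-f)\}\le C\sum_F\int_F\chi_0\dd S\le C\epsilon.
\]
Together with \eqref{eq:Vi}, these estimates show that
\begin{equation}\label{eq:excess}
\limsup_{N\to\infty}N^2\,\E_\QQ(u_N-f)\le\tfrac{\pi^2}6\I(f)+C\epsilon.
\end{equation}
Part (a) follows from \eqref{eq:gap}, \eqref{eq:excess} and $u_N\ge f$ by letting $\epsilon\downarrow0$.

\paragraph{Part (b).} \emph{Choice of ellipses.} At a point of $B$, shrink an optimal ellipse in \eqref{eq:norm} toward that point by the factor $1-\epsilon/2$. The new ellipse lies in $\inter\Xi$, and so do its small translates. By Lemma~\ref{lem:facts}(b), compactness and inner regularity, there are finitely many disjoint compact sets $B_i\subset\ri F_i$, missing at most $2\epsilon$ of the area of the kinks, and curves $e_i(\theta)=y_i\sin\theta+c_i(1-\cos\theta)$ such that
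\[
\xi+e_i(\theta)\in\Xi\ \text{ for all }\theta,\qquad v_i:=a_{F_i}^\top y_i\ge(1-\epsilon)\|a_{F_i}\|_\xi\qquad(\xi\in B_i).
\]
For an integer $K$ to be chosen, let
\[
w_i(\theta)=\bigl(a_{F_i}^\top e_i'(\theta)/v_i\bigr)^2\cos^{2K}(\theta/2).
\]
This is a nonnegative trigonometric polynomial of degree at most $K+2$, and $w_i(0)=1$. Define measures on $\Xi$ by
\begin{equation}\label{eq:Mi}
\mathbb M_i=(1-\epsilon)\frac{v_i}{\|a_{F_i}\|_2}\int_{B_i}q(\xi)\int_{-\pi}^{\pi}w_i(\theta)\,\delta_{\xi+e_i(\theta)}\dd\theta\dd S(\xi).
\end{equation}

\emph{These measures fit under $\QQ$.} The map $(\xi,\theta)\mapsto\xi+e_i(\theta)$ has Jacobian $|a_{F_i}^\top e_i'(\theta)|/\|a_{F_i}\|_2$. It is at most two-to-one, because $a_{F_i}^\top e_i(\theta)$ takes each value at most twice in a period. So $\mathbb M_i$ has a density, to which each preimage contributes
\[
(1-\epsilon)\,q(\xi)\,\frac{|a_{F_i}^\top e_i'(\theta)|}{v_i}\,\cos^{2K}(\theta/2).
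\]
Choose $\theta_0>0$, independently of $K$, so that the following hold for $\xi\in B_i$ and $|\theta|\le\theta_0$:
\begin{itemize}
\item $a_{F_i}^\top e_i'(\theta)>0$, so that the map is injective there;
\item the images for different $i$ are disjoint compact subsets of the sets $O_{F_i}$;
\item the contribution to the density is at most $(1-\epsilon/2)\,q(\xi+e_i(\theta))$.
\end{itemize}
For large $K$, the contributions from $|\theta|>\theta_0$ sum to at most $(\epsilon/2)\min q$. Then $\sum_i\mathbb M_i\le\QQ$.

Using a fixed smooth cutoff, split $w_i=w_i^{\rm in}+w_i^{\rm out}$, where $w_i^{\rm in}$ is supported in $(-\theta_0,\theta_0)$ and $w_i^{\rm out}$ vanishes near $0$. Increase $K$ until $\|w_i^{\rm out}\|_{C^2}\le\epsilon$ for all $i$, and then fix $K$.

\emph{Discretization.} Let $N$ be large and $\xi\in B_i$. On $|\theta|\le\theta_0$, the function $g(\theta)=f^{(N)}(\xi+e_i(\theta))$ involves only two pieces. They cross at a single angle $\theta_N(\xi)$, which is continuous in $\xi$. Uniformly on $B_i$, we have $\theta_N(\xi)\to0$, and the jump of $g'$ at this angle tends to $v_i$.

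Put $h=2\pi/(N+K+3)$. Define $\mathbb M_{i,N}$ by replacing the $\theta$-integral in \eqref{eq:Mi} with the rule that gives weight $h$ to each node
\[
\theta_N(\xi)+(j+\tfrac12)h,\qquad j=0,\dots,N+K+2.
\]
For $r\in\Pol_N$, the function $w_i(\theta)\,r(\xi+e_i(\theta))$ is a trigonometric polynomial of degree at most $N+K+2$. The rule integrates it exactly. Therefore
\[
\PP_N:=\QQ-\sum_i\mathbb M_i+\sum_i\mathbb M_{i,N}
\]
is a probability measure on $\Xi$ with $\rho_N(\PP_N,\QQ)=0$.

\emph{The gain.} The rule is the composite midpoint rule on $[\theta_N,\theta_N+2\pi]$. On this interval, the periodic function $w_i^{\rm in}g$ is $C^3$ with uniformly bounded derivatives. By the Euler--Maclaurin formula, the rule exceeds its integral by
\[
\frac{h^2}{24}\Bigl[(w_i^{\rm in}g)'(\theta_N+)-(w_i^{\rm in}g)'(\theta_N-)\Bigr]+O(h^3)=\frac{h^2}{24}\bigl(v_i+o(1)\bigr).
\]
Next, $g$ is a maximum of $P$ trigonometric polynomials of degree at most one with bounded coefficients. So $g$, $g'$ and the total variation of $g'$ are uniformly bounded. The derivative of $w_i^{\rm out}g$ thus has total variation at most $C\epsilon$, and the midpoint error for this function is at most $C\epsilon h^2$ in absolute value.

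Integrating over the sets $B_i$ and using $h^2/24\sim\pi^2/(6N^2)$, we obtain
\[
\liminf N^2\bigl(\E_{\PP_N}f^{(N)}-\E_\QQ f^{(N)}\bigr)\ge\frac{\pi^2}6(1-\epsilon)\sum_i\frac{v_i^2}{\|a_{F_i}\|_2}\int_{B_i}q\dd S-C\epsilon\ge\frac{\pi^2}6\I(f)-C\epsilon.
\]
A diagonal choice of $\epsilon\downarrow0$ completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:transfer}}

Suppose that $\rho_N(\PP,\PP')=0$. Expand $k$ to order $N$ in the variable $\|\xi-\zeta\|_2^2$. Each resulting monomial has degree at most $N$ in $\xi$ or in $\zeta$, so it integrates to zero against $(\PP-\PP')\otimes(\PP-\PP')$. The remainder is at most $C^{N+1}/(N+1)!$ on $\Xi\times\Xi$. Hence
\begin{equation}\label{eq:t1}
d_k(\PP,\PP')\le\exp\{-\tfrac12N\log N+CN\}.
\end{equation}

For the second implication, we use the orthonormal basis of $\Hk$ given by~\cite{SHS}:
\begin{equation}\label{eq:basis}
\frac{\xi^\alpha}{\sigma^{|\alpha|}\sqrt{\alpha!}}\,e^{-u(\xi)},\qquad u(\xi)=\frac{\|\xi\|_2^2}{2\sigma^2},\qquad\alpha\in\mathbb Z_{\ge0}^m.
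\end{equation}
Let $r\in\Pol_N$ with $\|r\|_\Xi\le1$. Put $J=\lceil2N/\log N\rceil$, $\tilde r=r\sum_{j\le J}u^j/j!$ and $g=\tilde re^{-u}$. For large $N$,
\[
\|g-r\|_\Xi\le\|u\|_\Xi^{J+1}/(J+1)!\le e^{-N}/2.
\]
The polynomial $\tilde r$ has degree at most $N'=N+2J$ and is bounded by a constant on a cube inside $\Xi$. Expanding it in Chebyshev polynomials on this cube shows that the absolute values of its monomial coefficients sum to at most $C^{N'}$. By \eqref{eq:basis}, $\|g\|_{\Hk}\le C^{N'}\sqrt{N'!}$. Since $N'\log N'=N\log N+O(N)$, all $\PP,\PP'$ satisfy
\begin{equation}\label{eq:t2}
\rho_N(\PP,\PP')\le e^{-N}+\exp\{\tfrac12N\log N+CN\}\,d_k(\PP,\PP').
\end{equation}

Let $L=\log(1/R)$ and $N_\pm=\lfloor2\kappa_R(1\pm(\log L)^{-1/2})\rfloor$. Then
\[
\tfrac12N_\pm\log N_\pm=L\pm(1+o(1))\frac{L}{\sqrt{\log L}},\qquad N_\pm=O\Bigl(\frac L{\log L}\Bigr).
\]
Insert $N_+$ in \eqref{eq:t1} and $N_-$ in \eqref{eq:t2}.\qed

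\subsection{Proof of Theorem~\ref{thm:main}}

By Proposition~\ref{prop:transfer}, Lemma~\ref{lem:facts}(c) and Assumption~\ref{ass:center},
\begin{equation}\label{eq:ball-moments}
\sup_{\PP\in\U_R}\rho_{N_-}(\PP,\QQ)\le2e^{-N_-}+CN_-^2\,\mathcal W_1(\QQ_R,\QQ)=o(N_-^{-2}).
\end{equation}
Theorem~\ref{thm:moment}(a) and $N_-\sim2\kappa_R$ give the upper bound in \eqref{eq:main}.

For the lower bound, let $N=N_+$, and take $\PP_N$ from Theorem~\ref{thm:moment}(b) for the costs $f^{(R)}$. We correct its moments to those of $\QQ_R$. Let $r\in\Pol_N$ be the polynomial for which $\int_\Xi r\tilde r\dd\xi=\E_{\QQ_R}\tilde r-\E_\QQ\tilde r$ for all $\tilde r\in\Pol_N$. Lemma~\ref{lem:facts}(c) gives
\[
c_0N^{-2m}\|r\|_\Xi^2\le\int_\Xi r^2\dd\xi\le CN^2\,\mathcal W_1(\QQ_R,\QQ)\,\|r\|_\Xi.
\]
Hence $\|r\|_\Xi=o(N^{-2})$. Fix $\epsilon\in(0,1)$. For small $R$,
\[
\PP=(1-\epsilon)\PP_N+(\epsilon q+r)\dd\xi
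\]
is a probability measure on $\Xi$ with $\rho_N(\PP,\QQ_R)=0$. By Proposition~\ref{prop:transfer}, it lies in $\U_R$. Moreover,
\[
\E_\PP f^{(R)}-\E_\QQ f^{(R)}=(1-\epsilon)\bigl(\E_{\PP_N}f^{(R)}-\E_\QQ f^{(R)}\bigr)+o(N^{-2}).
\]
Use $N\sim2\kappa_R$ and let $\epsilon\downarrow0$.\qed

\subsection{Proof of Theorem~\ref{thm:structure}}

Let $N=N_-(R)$. By \eqref{eq:ball-moments}, the implication \eqref{eq:resolved} applies to $\PP_R$.

\paragraph{Part (a).} Let $\mathbb L_R$ be the image of $\frac N2\PP_R|_{O_F}$ under the map $\xi\mapsto(\xi,\frac N2t_F(\xi))$. Since $N/2\sim\kappa_R$, it suffices to show that $\mathbb L_R$ converges vaguely on $O_F\times\R$ to the measure in the statement.

\emph{Band-limited test functions.} Let $O\subset O_F$ and $V$ be as in Lemma~\ref{lem:bandwidth}(a) for $a=a_F$. Let $\chi\in C_c^\infty(O)$, and let $v$ be a real Schwartz function with spectrum in $[-2/V,2/V]$. Then $\chi\cdot v(\frac N2t_F)$ is resolved. By \eqref{eq:resolved} and a rescaling of the normal coordinate,
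\begin{equation}\label{eq:test}
\int\chi(\xi)v(s)\dd\mathbb L_R\ \longrightarrow\ \frac1{\|a_F\|_2}\int_F\chi\,q\dd S\int_\R v(s)\dd s.
\end{equation}
The error in \eqref{eq:resolved} is uniform over translates of $v$. Taking $v>0$, we find that for each compact $E\subset O_F$, the masses $\mathbb L_R(E\times[s,s+1])$ are bounded uniformly in $s$ and in small $R$. Every sequence of radii therefore has a subsequence along which $\mathbb L_R$ has a vague limit $\mathbb L$. This limit is carried by $\ri F\times\R$, obeys the same kind of mass bound, and satisfies \eqref{eq:test} with equality.

\emph{Support of the limit.} Fix a compact set $B_0\subset\ri F$, and carry out the construction \eqref{eq:uN} with $B\supset B_0$. Theorem~\ref{thm:main}, \eqref{eq:gap} and \eqref{eq:excess} give $\limsup N^2\,\E_{\PP_R}(u_N-f)\le C\epsilon$. Keep only the terms of \eqref{eq:uN} with $F_i=F$ and pass to the limit. This yields
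\[
\int\sum_{i:F_i=F}4\pi V_i\,\chi_i(\xi)\,D\Bigl(\frac{s}{\pi V_i}\Bigr)\dd\mathbb L\le C\epsilon.
\]
These $\chi_i$ sum to one on $B_0$. Let $\epsilon\downarrow0$. By \eqref{eq:Vi} and Fatou's lemma, $D(s/h(\xi))=0$ holds $\mathbb L$-almost everywhere on $B_0\times\R$. Since $B_0$ is arbitrary, $\mathbb L$ is carried by the sheets $s=(j+\frac12)h(\xi)$, $j\in\mathbb Z$. Let $\mathbb L^j$ be the $\xi$-marginal of its restriction to sheet $j$.

\emph{Mass of each sheet.} Let $v_0(s)=\psi(s)\sin(\pi s)/(\pi s)$, where $\psi(0)=1$ and $\psi$ has spectrum in $[-\pi/2,\pi/2]$. Then $v_0$ is a Schwartz function with spectrum in $[-3\pi/2,3\pi/2]$. It equals $1$ at $0$ and vanishes at the other integers, so $\int v_0=1$ by Poisson summation.

Let $\chi\in C_c^\infty(O_F)$ and take $B_0=F\cap\supp\chi$. For each $i$ with $F_i=F$, apply \eqref{eq:test} to the cutoff $\chi\chi_i$ and the function $v_0(s/(\pi V_i)-j-\frac12)$. Sum over $i$ and let $\epsilon\downarrow0$. The mass bound justifies dominated convergence, and we obtain
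\[
\int\chi\dd\mathbb L^j=\int\chi(\xi)\,v_0\Bigl(\frac s{h(\xi)}-j-\frac12\Bigr)\dd\mathbb L=\int_F\chi\,\frac{q\,h}{\|a_F\|_2}\dd S.
\]
This identifies every subsequential limit and proves (a).

\paragraph{Part (b).} Suppose first that $\PP_R$ is supported on $K\le N/2$ points $\xi_j$. Normalize the polynomial $r\propto\prod_j(\xi-\xi_j)^2$ so that $r\ge0$ and $\|r\|_\Xi=1$. Then $\E_{\PP_R}r=0$, whereas $\E_\QQ r\ge c_0N^{-2}$ by Lemma~\ref{lem:facts}(c). For small $R$ this contradicts \eqref{eq:ball-moments}. So $|\supp\PP_R|\ge(1-o(1))\kappa_R$.

For the upper bound, note that $\QQ_R$ is a Slater point of the constraint $d_k(\PP,\QQ_R)^2\le R^2$. So there is a multiplier $\lambda\ge0$, satisfying complementary slackness, such that $\PP_R$ maximizes $\E_\PP f-\lambda d_k(\PP,\QQ_R)^2$ over $\mathcal P(\Xi)$. Comparison with $\QQ_R$ gives $\lambda R^2\le2\|f\|_\Xi$. By first-order optimality, $\PP_R$ is supported on the maximizers over $\Xi$ of $f-g$, where
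\[
g=2\lambda(\mu_{\PP_R}-\mu_{\QQ_R}),\qquad\|g\|_{\Hk}\le C/R.
\]

By \eqref{eq:ball-moments}, $\PP_R$ converges weakly to $\QQ$. For small $R$, its support therefore meets two of the $P$ open intervals in $\Xi$ on which $f$ is affine. At support points in these intervals, $g'=f'$. The two slopes differ, so $|g''(\xi_0)|\ge c_0$ for some $\xi_0\in\Xi$.

By \eqref{eq:basis} and the Cauchy--Schwarz inequality, $g$ extends to an entire function with $|g(z)|\le\|g\|_{\Hk}e^{|z|^2/\sigma^2}$. Cauchy's estimate then gives $\log|g''|\le\log(1/R)+C\kappa_R$ on the circle of radius $\sqrt{\kappa_R}$ about $\xi_0$. By Jensen's formula, the number of zeros of $g''$ in $\Xi$ is at most
\[
\frac{\log(1/R)+C\kappa_R}{\log\bigl(\sqrt{\kappa_R}/\operatorname{diam}\Xi\bigr)}=(2+o(1))\kappa_R.
\]
Any $K_p$ support points in the $p$th open interval are zeros of multiplicity at least two of $g-f_p+\max_\Xi(f-g)$. By Rolle's theorem they produce at least $2K_p-2$ zeros of $g''$ in that interval. There are at most $P+1$ other support points. Hence $|\supp\PP_R|\le(1+o(1))\kappa_R$.\qed

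\subsection{Proof of Proposition~\ref{prop:value}}

Using the decision $x^*$ gives $z_R\le z^*+\Pi_R(f(x^*,\cdot))$, so the upper bound follows from Theorem~\ref{thm:main}.

Let $x_R$ attain $z_R$. The costs are uniformly Lipschitz in $\xi$, and $\QQ_R\in\U_R$. Hence
\[
\E_\QQ\{f(x_R,\xi)\}\le z_R+C\,\mathcal W_1(\QQ_R,\QQ)\le z^*+o(1).
\]
Compactness and uniqueness imply $x_R\to x^*$. Finally, $z_R\ge z^*+\Pi_R(f(x_R,\cdot))$, and the second assertion of Theorem~\ref{thm:main} applies.\qed

\subsection{Proof of Theorem~\ref{thm:identical}}

Let $\hat\PP_1,\dots,\hat\PP_M$ be the empirical source distributions. A partition into cubes of side $\delta$ gives $\E\,\mathcal W_1(\hat\PP_i,\QQ)\le C(\delta+(n\delta^m)^{-1/2})$. Take $\delta=n^{-1/(m+2)}$. By convexity of $\mathcal W_1$,
\[
\mathcal W_1(\hat\QQ,\QQ)\le\max_i\mathcal W_1(\hat\PP_i,\QQ)=O_\PP(n^{-1/(m+2)}).
\]
Since $\nu M<M-1$, the SMC ball contains at least two of the empirical embeddings. With its other two properties, this gives
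\[
\tfrac12\min_{i\ne j}d_k(\hat\PP_i,\hat\PP_j)\le\hat R\le\max_{i,j}d_k(\hat\PP_i,\hat\PP_j).
\]
We have $\E\,d_k(\hat\PP_i,\hat\PP_j)^2\le2/n$. In the other direction, fix a nonconstant $g\in\Hk$ of unit norm. For $i\ne j$,
\[
\sqrt n\,d_k(\hat\PP_i,\hat\PP_j)\ge\sqrt n\,\bigl|\E_{\hat\PP_i}g-\E_{\hat\PP_j}g\bigr|,
\]
and the right side converges in law to the absolute value of a nondegenerate normal variable. So both $\sqrt n\hat R$ and its reciprocal are bounded in probability.

Put $R=(\hat R^2+\gamma_n)^{1/2}$. For every $\epsilon>0$ there is $C$ such that, for large $n$, with probability at least $1-\epsilon$,
\[
R_n/C\le R\le CR_n,\qquad\mathcal W_1(\hat\QQ,\QQ)\le Cn^{-1/(m+2)}.
\]
Every deterministic sequence of radii and centers obeying these bounds has $\kappa_R\sim\kappa_{R_n}=O(\log n)$, and so satisfies Assumption~\ref{ass:center}. Proposition~\ref{prop:value} holds along every such sequence, and therefore uniformly over them. This proves convergence in probability. If $\gamma_n=O(1/n)$, then $\kappa_{R_n}\sim\log n/(2\log\log n)$, which gives \eqref{eq:identical}.\qed

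\subsection{Proof of Proposition~\ref{prop:matern}}

Let $f_\delta$ be the convolution of $f$ with a fixed smooth even probability density supported in the unit ball, rescaled to radius $\delta\le1$. Then $f_\delta\ge f$. The difference is $O(\delta)$, and it vanishes beyond distance $\delta$ from the set $\Sigma$ of Appendix~\ref{app:moment}. So $\E_\QQ(f_\delta-f)\le C\delta^2$.

Let $\chi\in C_c^\infty(\R^m)$ equal one on $\Xi$. The function $\chi\,(f_{\delta/2}-f_\delta)$ is supported on a set of volume $O(\delta)$, and its derivatives of order $j$ are $O(\delta^{1-j})$. Its $H^j$ norm is thus $O(\delta^{3/2-j})$ for integers $j\ge0$, and by interpolation for all real $j\ge0$. Since $s>3/2$, summing over dyadic scales gives $\|\chi f_\delta\|_{H^s}\le C\delta^{3/2-s}$. Consequently,
\[
\Pi_R(f)\le C\delta^2+CR\,\delta^{3/2-s}.
\]
The choice $\delta=R^{2/(2s+1)}$ proves the upper bound.

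For the lower bound, take orthonormal coordinates $(\xi',t)$ about a point of $\ri F$, with $t=t_F/\|a_F\|_2$. Fix an integer $j\ge s$ and a function $\phi\in C_c^\infty(-1,1)$ with $\phi^{(j-2)}(0)=1$. Let $\chi(\xi')\ge0$ be a nonzero bump function of small support and height, or a small constant if $m=1$. Put
\[
r_\delta(\xi)=\chi(\xi')\,\phi^{(j)}(t/\delta).
\]
For small $\delta$, this function is supported in $O_F$ and $q+r_\delta$ is a probability density. Since $j\ge2$, it annihilates affine functions. Since $\int_0^\infty t\phi^{(j)}(t)\dd t=1$, we get $\int r_\delta f\dd\xi=c_0\delta^2$.

Integration by parts gives $\|r_\delta\|_{H^{-j}}\le C\delta^{j+1/2}$, and clearly $\|r_\delta\|_{L^2}\le C\delta^{1/2}$. By interpolation, the MMD between $\QQ$ and the perturbed distribution is at most $C\|r_\delta\|_{H^{-s}}\le C\delta^{s+1/2}$. Take $\delta$ to be a small multiple of $R^{2/(2s+1)}$.\qed

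\subsection{Proof of Proposition~\ref{prop:newsvendor}}

(a) The cost \eqref{eq:nv} is a maximum of $2^m$ affine functions of $\xi$, one for each orthant with vertex $x$. The solution $x^*$ is unique and interior, so Assumption~\ref{ass:decision} holds. The kinks tile the sections $\{\xi\in\Xi:\xi_i=x_i^*\}$. On the $i$th section, the gradient jumps by $w_i$ in coordinate $i$, and $q$ integrates to $q_i(x_i^*)$. Example~\ref{ex:box} gives $\I^*=\sum_iw_i\Gamma_i(\beta_i)$. Now apply Proposition~\ref{prop:value}.

(b) The ratio $\beta_i$ enters \eqref{eq:nv} only through the term $-w_i\beta_ix_i$. Thus $z_R$ and $z^*$ are concave in $\beta_i$, with supergradients $-w_ix_{R,i}$ and $-w_ix_i^*$. It follows that
\[
w_i\int_{\beta'}^{\beta''}(x_{R,i}-x_i^*)\dd\beta_i=(z_R-z^*)(\beta')-(z_R-z^*)(\beta'').
\]
Apply (a) at the two endpoints. The terms of the other items cancel, which gives the stated limit. Finally, the excess cost of item $i$ is at least $\frac12w_i(\min q_i)(x_{R,i}-x_i^*)^2$. Averaging over $\beta_i$ and using Jensen's inequality proves the last claim.\qed

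\end{appendices}
\end{document}
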